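# Minimal Coupling Gain for Distributed Constraint Optimization in Large Lattice Flocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how strongly a flock of $N$ agents must be coupled in order to solve an optimization problem without losing its formation. The agents are double integrators with a limited sensing range, strongly convex local costs, and convex local constraint sets. They use the sign-based algorithm of Yang, Zhang, and Chen, and connectivity at positive times is not assumed. First, for chains, sheets, and solid formations in $\mathbb R^3$ that satisfy volume and cut inequalities, we give a gain condition that guarantees collision avoidance, connectivity, and exponential convergence, with constants independent of $N$. We then consider lattice formations with bounded i.i.d. data, finitely many polyhedral constraint types, and a nondegenerate optimum. The least gain that keeps the formation has order $N^{1/2}$ for chains, $(\log N)^{3/4}$ for sheets, and $(\log N)^{1/3}$ for solids. The lower bounds hold for all equal and opposite link forces, even centrally planned ones. For chains and sheets in which no initial distance is close to the sensing radius, the algorithm is optimal among such forces up to a factor $1+o(1)$.

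## 1. Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by interacting with neighbors. Nedić and Ozdaglar [2] analyzed a subgradient method for this problem, and Nedić et al. [3] added constraint sets. Lin et al. [4] gave nonsmooth continuous-time algorithms. In a flock the agents also move, so the interaction graph depends on their positions [5]. Yang, Zhang, and Chen [1] joined these subjects. They proposed a controller, built from a bounded potential and the signs of relative velocities, that should steer a flock to a constrained optimal velocity while it stays connected and avoids collisions.

Their theorem assumes that the graph is connected at all times, and its proof contains no estimate of the distances between agents. It also requires a coupling gain $\alpha>4\|\Phi\|/\lambda_2$, where $\Phi$ stacks the local gradients and $\lambda_2$ is the algebraic connectivity. For a planar lattice this is of order $N^{3/2}$. It is therefore unclear whether a large flock can perform the task with moderate forces.

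Other gain conditions for sign coupling are known. Rahili et al. [6] obtained connectivity and collision avoidance from unbounded potentials, under a condition of the form $\alpha\gtrsim\|\Phi\|/\sqrt{\lambda_2}$. Zhang et al. [7] treated sign coupling as an exact penalty. Coraggio et al. [8] gave a synchronization condition on fixed graphs in terms of the minimum density of a cut. The closest result is due to Ben-Ameur et al. [9]. They showed that, on a fixed graph, the optimal consensus state minimizes the penalized cost exactly when the gain is at least a cut norm of the local subgradients. This is a statement about equilibria. It does not bound the relative motion of the agents on the way to equilibrium, and in a flock this motion can destroy links and cause collisions.

We make three contributions. First, we bound the relative motion of every pair of agents, uniformly in $N$, for regular formations and strongly convex costs (Theorem 10). Second, we find the order of the least gain with which a lattice flock with independent data keeps its formation and reaches a nondegenerate optimum (Theorem 16). The table compares this order with the earlier conditions, evaluated on an $m$-dimensional lattice.

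| Condition | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| Spectral [1] | $N^{5/2}$ | $N^{3/2}$ | $N^{7/6}$ |
| Spectral [6] | $N^{3/2}$ | $N$ | $N^{5/6}$ |
| Minimum density, fixed graph [8] | $N$ | $N^{1/2}$ | $N^{1/3}$ |
| Theorem 16, necessary and sufficient | $N^{1/2}$ | $(\log N)^{3/4}$ | $(\log N)^{1/3}$ |

Third, suppose in addition that $m\le2$ and that no initial distance is close to the sensing radius. We show that no choice of equal and opposite link forces then improves on the algorithm by any fixed factor as $N\to\infty$.

The two logarithmic exponents are known from the matching theorems of Leighton and Shor [10] and Shor and Yukich [11]. We use the Gaussian form of the planar estimate given by Ding and Wirth [12]; finer asymptotics are studied by Cheng et al. [13]. The order $N^{1/2}$ also occurs for chains of random oscillators [14]. Our contribution is the dynamical analysis showing that these static quantities determine the gain for a moving flock with initial velocity differences of order one.

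Section 2 collects notation and lemmas, and Section 3 formulates the problem. Section 4 proves the main theorem in three steps. Section 5 treats random flocks, and Section 6 concludes.

## 2. Notations and Preliminaries

*Notations.* The set of agents is $\mathcal N$, with $|\mathcal N|=N\ge2$. The Euclidean norm is $\|\cdot\|$. The subdifferential of $h$ is $\partial h$, and $\operatorname{Sgn}=\partial\|\cdot\|_1$ is the set-valued componentwise sign. We write $O_P$ for boundedness in probability.

Given a connected graph on $\mathcal N$, let $\operatorname{cut}(S)$ be the number of edges with exactly one end in $S$. For $S\subset P$, let $\operatorname{cut}_P(S)$ count the edges between $S$ and $P\setminus S$. The *cut norm* of a scalar or vector field $g=(g_i)$ with average $\bar g$ is the seminorm
$$\|g\|_*=\max_{\emptyset\ne S\subsetneq\mathcal N}\frac{\|\sum_{i\in S}(g_i-\bar g)\|_\infty}{\operatorname{cut}(S)}.$$

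**Lemma 1** (see [9, Propositions 1 and 3]). *If $\sum_i g_i=0$, then $\|g\|_*$ is the least $\lambda$ for which there are $J_{ij}=-J_{ji}$, vanishing off the edges, with $\|J_{ij}\|_\infty\le\lambda$ and $g_i=\sum_jJ_{ij}$.*

**Lemma 2** (see [12, Theorem 1.6 and Section 2.4]). *Let $Z_i$ be independent standard Gaussians on a square of side $L\ge7$ in $\mathbb Z^2$. Let $\operatorname{per}(S)$ count the edges of $\mathbb Z^2$ leaving $S$, and put*
$$Y_L=\max_{S\neq\emptyset}\frac{|\sum_{i\in S}Z_i|}{\operatorname{per}(S)}.$$
*Then $\mathbb EY_L$ lies between two absolute positive multiples of $(\log L)^{3/4}$.*

The maximum is attained on a connected set, which is the case treated in [12]. Since $\operatorname{per}(S)\ge4|S|^{1/2}$, the Gaussian Poincaré inequality also gives $\operatorname{Var}Y_L\le1/16$.

The next lemma shows that the componentwise sign dissipates a Euclidean $p$th power when $p$ is not too large.

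**Lemma 3.** *Let $\chi>1$, $p=2+q>2$, and $U(y)=\|y\|^qy$ on $\mathbb R^n$. Suppose that*
$$c_p:=1-\frac{q(\sqrt n-1)}2-\frac1\chi\Big(1+\frac{q(\sqrt n+1)}2\Big)>0.\tag{1}$$
*If $\xi\in\operatorname{Sgn}(y-y')$ and $\|\zeta\|_\infty\le1/\chi$, then*
$$(\xi+\zeta)^T\big(U(y)-U(y')\big)\ge\frac{c_p}{p-1}\,\|U(y)-U(y')\|.$$

*Proof.* The Jacobian of $U$ is a nonnegative multiple of $H=I+qee^T$, where $e$ is a unit vector. Put $d=y-y'$ and $t_k=|e_k|\sum_{l\ne k}|e_l|$. Separating the diagonal entries of $H$ gives
$$(\xi+\zeta)^THd\ge\sum_k|d_k|\big[(1-\chi^{-1})(1+qe_k^2)-(1+\chi^{-1})qt_k\big].$$
Write $|e_k|=\cos\vartheta$ with $0\le\vartheta\le\pi/2$. Then $t_k\le\frac12\sqrt{n-1}\sin2\vartheta$, so $t_k\pm e_k^2\le(\sqrt n\pm1)/2$. Hence the sum is at least $c_p\|d\|_1\ge c_p\|Hd\|/(p-1)$. Integrate along the segment from $y'$ to $y$. ∎

We also use the following comparison principle. If $M$ and $\bar M$ are Lipschitz, $M(t_0)\le\bar M(t_0)$, and $M'\le\bar M'$ almost everywhere on $\{M>\bar M\}$, then $M\le\bar M$ for $t\ge t_0$.

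## 3. Problem Formulation

Agent $i$ moves in $\mathbb R^n$ according to $\dot x_i=v_i$ and $\dot v_i=u_i$. Its neighbors are $\mathcal N_i(t)=\{j\ne i:\|x_i-x_j\|<R\}$. It has a private cost $f_i$ and a private closed convex set $\Omega_i$. The target is
$$v^*=\arg\min\Big\{\sum_if_i(v):v\in\bigcap_i\Omega_i\Big\}.$$

**Assumption 4.** The sets $\Omega_i$ have a common point. Each $f_i$ is differentiable and $\sigma$-strongly convex, with $\sigma>0$. For a nondecreasing function $b$, we have $\|\nabla f_i(v)\|\le b(\|v\|)$ and $\|v_i(0)\|\le b(0)$.

The algorithm of [1] is
$$u_i=-\sum_{j\in\mathcal N_i}\nabla_{x_i}V_{ij}-\alpha\sum_{j\in\mathcal N_i}\operatorname{sgn}(v_i-v_j)-\nabla f_i(v_i)-\beta\frac{v_i-P_{\Omega_i}(v_i)}{\|v_i-P_{\Omega_i}(v_i)\|}.\tag{2}$$
Here $P_{\Omega_i}$ is the projection, and the last term is zero on $\Omega_i$. The potential $V_{ij}=V_{ji}$ depends on $\|x_i-x_j\|$ and satisfies $\|\nabla_{x_i}V_{ij}\|_\infty\le Q$.

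Let $h_i=f_i+\beta\operatorname{dist}(\cdot,\Omega_i)$, shifted by a constant so that $h_i(0)=0$, and let $h=N^{-1}\sum_ih_i$. For $v\in\Omega_i$, the set $\partial h_i(v)$ consists of the vectors $\nabla f_i(v)+\nu$, where $\nu$ is in the normal cone of $\Omega_i$ at $v$ and $\|\nu\|\le\beta$.

By a solution of (2) we mean a maximal Filippov solution. Such solutions exist [16], and almost everywhere they satisfy
$$\dot v_i=-\sum_jz_{ij}-s_i,\qquad s_i\in\partial h_i(v_i),\tag{3}$$
$$z_{ij}=a_{ij}(\alpha\xi_{ij}+F_{ij}),\qquad \xi_{ij}\in\operatorname{Sgn}(v_i-v_j),\quad\|F_{ij}\|_\infty\le Q.\tag{4}$$
The vectors $\xi_{ij}$ and $F_{ij}$ are antisymmetric in $i,j$. The weight $a_{ij}=a_{ji}\in[0,1]$ equals $1$ at distances below $R$ and $0$ at distances above $R$.

For the lower bounds we drop (4). A *reciprocal control of strength $\lambda$* is any trajectory of (3) whose forces $z_{ij}=-z_{ji}$ are measurable, satisfy $\|z_{ij}\|_\infty\le\lambda$, and vanish at distances above $R$. These forces may be planned with complete knowledge of the flock. Algorithm (2) has strength $\alpha+Q$.

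Fix a tolerance $\delta\in(0,R)$ smaller than every initial distance.

**Definition 5.** Put $D(t)=\int_0^t\max_{i,j}\|v_i-v_j\|\,ds$. A trajectory is *successful* if it exists for all time, $D(\infty)<\delta$, and $v_i(t)\to v^*$ for all $i$.

Let $\mathcal G$ join the pairs at initial distance at most $R-\delta$, and let $\mathcal G^+$ join those at initial distance less than $R+\delta$. While $D<\delta$, each relative position has changed by less than $\delta$. Thus there are no collisions, all links of $\mathcal G$ are present, and no pair outside $\mathcal G^+$ interacts. From now on, cuts refer to $\mathcal G$, and a superscript $+$ refers to $\mathcal G^+$.

**Assumption 6.** Either $m\in\{1,2\}$ or $m=n=3$. There is $\kappa\ge1$ such that:

1. Every ball of radius $\rho\ge1$ contains at most $\kappa\rho^m$ initial positions.
2. $|S|^{1-1/m}\le\kappa\operatorname{cut}(S)$ whenever $0<|S|\le N/2$.
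3. $\operatorname{cut}^+(S)\le\kappa\operatorname{cut}(S)$ for all $S$.

This assumption concerns only the initial positions. It implies that $\mathcal G$ is connected and that $\mathcal G^+$ has bounded degrees.

**Definition 7.** A field $g$ is *admissible* if $g_i\in\partial h_i(v^*)$ and $\sum_ig_i=0$. The *load* $\Gamma$ is the minimum of $\|g\|_*$ over admissible fields, or $\infty$ if there are none. Defining $\Gamma^+$ in the same way, we have $\Gamma/\kappa\le\Gamma^+\le\Gamma$.

**Definition 8.** Let $\ell\ge1$. The flock is *$(\ell,\varepsilon)$-mixed* if $\mathcal N$ can be partitioned into blocks $P$ with these properties:

1. The initial positions in $P$ have diameter at most $\ell$.
2. $\min\{|S|,|P\setminus S|\}\le\ell\operatorname{cut}_P(S)$ for all $S\subset P$.
3. The average of $v_i(0)$ over $P$ is within $\varepsilon$ of its average over $\mathcal N$. The same holds for $h_i(v)$ whenever $\|v\|\le1/\varepsilon$.

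**Remark 9.** A single block always works for sufficiently large $\ell$. A small $\ell$ means that small parts of the flock are representative of the whole. Individual neighbors may still have very different velocities and costs.

## 4. Main Theorem and Convergence Analysis

**Theorem 10.** *Let Assumptions 4 and 6 hold.*

*(a) Every successful reciprocal control has strength at least $\Gamma^+$.*

*(b) Fix $\chi>1$ if $m\le2$, and $\chi>2+\sqrt3$ if $m=3$. There are positive constants $\varepsilon,K,C,c$, depending only on $n,m,R,\delta,\kappa,\sigma,b,\beta,\chi$, with the following property. If the flock is $(\ell,\varepsilon)$-mixed and*
$$\alpha\ge\max\{\chi(\Gamma+Q),\,K\ell\},\tag{5}$$
*then every solution of (2) is successful, and*
$$\max_i\|v_i(t)-v^*\|\le Ce^{-ct}.$$

*Proof of (a).* Average (3) over $[0,t]$ and let $t\to\infty$. The left side tends to zero. Along a subsequence, the averages of $z_{ij}$ and $s_i$ converge to limits $\bar z_{ij}$ and $g_i$. Since $\partial h_i$ is upper semicontinuous with compact convex values, $g_i\in\partial h_i(v^*)$. Also $g_i=-\sum_j\bar z_{ij}$, so $g$ is admissible. The forces $\bar z_{ij}$ vanish outside $\mathcal G^+$, and Lemma 1 applies. ∎

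The proof of (b) has three steps: fast velocity alignment, tracking of the centralized gradient flow, and convergence to the optimal velocity. We first fix constants and prove three lemmas.

The choice of $\chi$ allows us to fix $p>\max\{2,m\}$ satisfying (1): take $p$ close to $2$ if $m\le2$, and close to $3$ if $m=n=3$. Fix $\gamma\in(0,1-m/p)$. Below, $C$ and $c$ depend only on the parameters listed in the theorem, and not on the choice of $\varepsilon$ and $K$.

By (5), $\Gamma$ is finite, so $v^*$ minimizes $h$ and $\sigma\|v^*\|\le b(0)+\beta$. Let $w$ solve
$$\dot w\in-\partial h(w),\qquad w(0)=N^{-1}\sum_iv_i(0).$$
This gradient flow exists [16], and strong convexity gives
$$\|w(t)-v^*\|\le e^{-\sigma t}\|w(0)-v^*\|.\tag{6}$$
Choose a constant $W_0$ bounding $\|v_i(0)\|$, $\|v^*\|$, and $\|w(t)\|$. Put
$$W=W_0+\sqrt n\,(2W_0+2),\qquad B=b(W)+\beta.$$
Each $h_i$ is $B$-Lipschitz on the ball of radius $W$, and $\|\dot w\|\le B$.

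Let $[0,t_*)$ be the largest interval on which the solution exists, $D<\delta$, and all $\|v_i\|<W$. All estimates are made on this interval. We compare the velocities with a reference $r(t)$, equal to $w(0)$, $w(t)$, or $v^*$, and write
$$y_i=v_i-r,\qquad U_i=U(y_i),\qquad M=\max_i\|y_i\|_\infty.$$
An *extreme set* is a nonempty set $S=\{i:e^Ty_i=M\}$, where $e$ is a coordinate vector or its negative.

**Lemma 11.** *For almost every $t$ and every extreme set $S$ at that time,*
$$\dot M\le-(1-\chi^{-1})\,\alpha\,\frac{\operatorname{cut}(S)}{|S|}+2B.$$

*Proof.* Almost everywhere, $\dot M=e^T\dot y_i$ for all $i\in S$. Average this identity over $S$. The forces within $S$ cancel. If $i\in S$ and $j\notin S$, then $e^T\xi_{ij}=1$, so $e^Tz_{ij}\ge a_{ij}(\alpha-Q)\ge0$. Finally, $a_{ij}=1$ on $\mathcal G$, $Q\le\alpha/\chi$, and $\|s_i+\dot r\|\le2B$. ∎

For $\bar x\in\mathbb R^n$ and $\rho\ge1$, define a local mean of the errors by
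$$\varphi_i=\frac{e^{-\|x_i(0)-\bar x\|/\rho}}{\sum_je^{-\|x_j(0)-\bar x\|/\rho}},\qquad E=E_{\bar x,\rho}=\Big(\sum_i\varphi_i\|y_i\|^p\Big)^{1/p}.$$
By Assumption 6(1), the denominator of $\varphi_i$ is at most $C\rho^m$. Put
$$\mathcal T=\sum_{\{i,j\}\in\mathcal G}\frac{\varphi_i+\varphi_j}2\|U_i-U_j\|.$$

**Lemma 12.** *Suppose that $\dot y_i=-\alpha\sum_ja_{ij}(\xi_{ij}+\zeta_{ij})-\tilde s_i$, where $\zeta_{ij}=-\zeta_{ji}$ and $\|\zeta_{ij}\|_\infty\le1/\chi$. Then*
$$\frac1p\frac{d}{dt}E^p\le-c\alpha\mathcal T+\frac{C\alpha}\rho E^{p-1}-\sum_i\varphi_iU_i^T\tilde s_i.$$

*Proof.* The left side equals $\sum_i\varphi_iU_i^T\dot y_i$. The pair $\{i,j\}$ contributes $-\alpha a_{ij}(\xi_{ij}+\zeta_{ij})^T(\varphi_iU_i-\varphi_jU_j)$. Write
$$\varphi_iU_i-\varphi_jU_j=\frac{\varphi_i+\varphi_j}2(U_i-U_j)+\frac{\varphi_i-\varphi_j}2(U_i+U_j).$$
By Lemma 3, the first terms contribute at most $-c\alpha\mathcal T$. On $\mathcal G^+$ we have $|\varphi_i-\varphi_j|\le C\rho^{-1}\min\{\varphi_i,\varphi_j\}$. Since the degrees are bounded, the second terms contribute at most
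$$C\alpha\rho^{-1}\sum_i\varphi_i\|y_i\|^{p-1}\le C\alpha\rho^{-1}E^{p-1}.\qquad ∎$$

A mean estimate does not by itself prevent one pair from colliding. The next lemma passes from local means to individual agents by isoperimetry, in the spirit of De Giorgi's level set method. This is where $p>m$ is needed. We take $K\ge1$, so that $\alpha\ge1$.

**Lemma 13.** *For every $A>0$ there is $\mu_*\in(0,1)$, depending only on $A$ and the listed parameters, with the following property. Let $\mu(t)=\mu_0$ or $\mu(t)=\mu_0e^{-\sigma(t-t_0)}$, where $0<\mu_0\le\mu_*$. Suppose that $M(t_0)\le A\mu_0$ and*
$$E_{\bar x,\rho}(t)\le A\big(\mu(t)+\alpha/\rho\big)\tag{7}$$
*for all $\bar x$, all $\rho\ge1$, and all $t\in[t_0,t_*)$. Then $M(t)\le\mu(t)^\gamma$ on $[t_0,t_*)$.*

*Proof.* In this proof the constants may depend on $A$. The conclusion holds at $t_0$ when $\mu_*$ is small. Consider a time at which $M>\mu^\gamma$, and let $S$ be an extreme set.

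Letting $\rho\to\infty$ in (7) gives $|S|\mu^{\gamma p}\le N(A\mu)^p$. Hence $|S|\le N/2$ when $\mu_*$ is small.

Now take $\rho=\alpha/\mu$, and put $\nu=(1-\gamma)p/m>1$. In a cube of side $\rho$ centered at $\bar x$, every weight is at least $c\rho^{-m}$. By (7), such a cube contains the initial positions of at most
$$C\rho^m\mu^{(1-\gamma)p}=C(\rho\mu^\nu)^m$$
agents of $S$.

Tile $\mathbb R^n$ by cubes of side $\rho$, and translate the tiling uniformly at random. The ends of a given edge of $\mathcal G$ lie in different cubes with probability at most $nR/\rho$. Thus some translate separates at most $C|S|/\rho$ edges within $S$. Let $S_k$ be the resulting nonempty pieces of $S$. Assumption 6(2) gives
$$|S|=\sum_k|S_k|^{1/m}|S_k|^{1-1/m}\le C\rho\mu^\nu\sum_k\operatorname{cut}(S_k)\le C\rho\mu^\nu\operatorname{cut}(S)+C\mu^\nu|S|.$$
For small $\mu_*$, the last term can be absorbed. Therefore $\alpha\operatorname{cut}(S)/|S|\ge c\mu^{1-\nu}$. Decreasing $\mu_*$ again, Lemma 11 yields
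$$\dot M\le-c\mu^{1-\nu}+2B\le-\sigma\le\frac d{dt}\mu^\gamma$$
almost everywhere on $\{M>\mu^\gamma\}$. The comparison principle finishes the proof. ∎

*Proof of Theorem 10(b).* Put $C_1=2\max\{W_0,\kappa\}$ and $\theta=(1-\chi^{-1})/(2C_1)\in(0,1)$. For a small number $\omega>0$, to be fixed at the end, set
$$\varepsilon=\omega^p,\qquad K=\omega^{-2/\theta},\qquad\tau=\omega^{1/\theta},\qquad T=\sigma^{-1}\log(1/\omega).$$
We may assume that $1/\varepsilon\ge W$ and $\tau\le\omega<T$. If $t_*\le\tau$ or $t_*\le T$, the corresponding later steps are omitted.

*Step 1: fast velocity alignment.* Take $r=w(0)$. Within a block $P$, the deviations of the initial velocities from their block average sum to zero and have norm at most $2W_0$. Their sum over $S\cap P$ therefore has norm at most $2W_0\min\{|S\cap P|,|P\setminus S|\}$. Definition 8 gives, for every $S$,
$$\Big\|\sum_{i\in S}y_i(0)\Big\|_\infty\le\varepsilon|S|+2W_0\ell\operatorname{cut}(S).$$
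By (3), each coordinate of this sum changes at rate at most $2\alpha\operatorname{cut}^+(S)+B|S|$. Apply this to a set $S$ that is extreme at time $t\le\tau$. Since $\ell\le\alpha/K$,
$$M(t)|S|\le(\varepsilon+B\tau)|S|+C_1\alpha(K^{-1}+t)\operatorname{cut}(S).$$
Whenever $M>2(\varepsilon+B\tau)$, Lemma 11 now gives
$$\dot M\le-\frac{\theta M}{K^{-1}+t}+2B.$$
By comparison,
$$M(t)\le2W_0(1+Kt)^{-\theta}+2(\varepsilon+B\tau)+2Bt,\qquad 0\le t\le\tau.\tag{8}$$
For small $\omega$, this is at most $2W_0+1$. Since $(K\tau)^{-\theta}=\omega$ and $\|w(\tau)-w(0)\|\le B\tau$, we also obtain
$$\max_i\|v_i(\tau)-w(\tau)\|\le C\omega.\tag{9}$$

*Step 2: tracking of the centralized gradient flow.* Take $r=w(t)$. Lemma 12 applies with $\zeta_{ij}=F_{ij}/\alpha$ and $\tilde s_i=s_i+\dot w$. At a fixed time, define for $\|w+y\|\le W$
$$\psi_i(y)=h_i(w+y)-h_i(w)+\dot w^Ty,\qquad\Theta_i(y)=\|y\|^q\psi_i(y).$$
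Strong convexity gives
$$U_i^T\tilde s_i\ge\frac\sigma2\|y_i\|^p+\Theta_i(y_i).\tag{10}$$

The function $\psi_i$ is $2B$-Lipschitz and vanishes at $0$. For $\|y'\|\le\|y\|$ we have
$$(\|y\|^q-\|y'\|^q)\|y'\|\le\|U(y)-U(y')\|,\qquad\|y\|^q\|y-y'\|\le2\|U(y)-U(y')\|.$$
Consequently,
$$|\Theta_i(y)|\le2B\|y\|^{p-1},\qquad|\Theta_i(y)-\Theta_i(y')|\le6B\|U(y)-U(y')\|.\tag{11}$$

Because $-\dot w\in\partial h(w)$, the average of $\psi_i(y)$ over $\mathcal N$ is nonnegative. Its average over a block $P$ is thus at least $-2\varepsilon$. By (11),
$$\begin{aligned}\sum_{i\in P}\Theta_i(y_i)&\ge\frac1{|P|}\sum_{i,j\in P}\big[\Theta_i(y_j)-6B\|U_i-U_j\|\big]\\&\ge-C\varepsilon|P|-C\ell\sum_{\{i,j\}\in\mathcal G,\ i,j\in P}\|U_i-U_j\|.\end{aligned}$$
The last inequality uses $|S||P\setminus S|/|P|\le\ell\operatorname{cut}_P(S)$, integrated over the level sets of each coordinate of $(U_i)_{i\in P}$.

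Multiply by $\varphi_P=\min_{i\in P}\varphi_i$ and sum over the blocks. Since $0\le\varphi_i-\varphi_P\le(\ell/\rho)\varphi_i$ on $P$,
$$\sum_i\varphi_i\Theta_i(y_i)\ge-C\varepsilon-C\ell\mathcal T-\frac{C\ell}\rho E^{p-1}.$$
Insert this and (10) into Lemma 12. For small $\omega$, the term $C\ell\mathcal T$ is absorbed by $c\alpha\mathcal T$, because $\ell\le\alpha/K$. Thus
$$\frac1p\frac d{dt}E^p\le-\frac\sigma2E^p+\frac{C\alpha}\rho E^{p-1}+C\omega^p.$$
Young's inequality and (9) give $E\le C(\omega+\alpha/\rho)$ for $t\ge\tau$. Lemma 13, with $\mu=\omega$, yields
$$\max_i\|v_i(t)-w(t)\|_\infty\le\omega^\gamma,\qquad\tau\le t<t_*.\tag{12}$$

*Step 3: convergence to the optimal velocity.* Take $r=v^*$. By (6) and (12), $\max_i\|y_i(T)\|\le C\omega^\gamma$.

Choose an admissible $g$ with $\|g\|_*=\Gamma$. By Lemma 1, write $g_i=\sum_jJ_{ij}$ on $\mathcal G$, with $\|J_{ij}\|_\infty\le\Gamma$. Since $a_{ij}=1$ on $\mathcal G$, Lemma 12 applies with
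$$\zeta_{ij}=(F_{ij}+J_{ij})/\alpha,\qquad\tilde s_i=s_i-g_i.$$
Indeed, $\|\zeta_{ij}\|_\infty\le1/\chi$ by (5). Strong convexity gives $U_i^T\tilde s_i\ge\sigma\|y_i\|^p$. Hence $\dot E\le-\sigma E+C\alpha/\rho$ wherever $E>0$, and
$$E(t)\le C\omega^\gamma e^{-\sigma(t-T)}+C\alpha/\rho.$$
A second application of Lemma 13 gives
$$\max_i\|v_i(t)-v^*\|_\infty\le\omega^{\gamma^2}e^{-\gamma\sigma(t-T)},\qquad T\le t<t_*.\tag{13}$$

Estimates (8), (12), and (13) show that, throughout $[0,t_*)$,
$$\|v_i\|\le W-\sqrt n,\qquad D\le C\big(\omega+\omega^\gamma\log(1/\omega)+\omega^{\gamma^2}\big).$$
Fix $\omega$ small enough for the preceding steps and for $D\le\delta/2$. Neither bound defining $t_*$ can then be reached, and the solution cannot escape in finite time. Thus $t_*=\infty$. The time $T$ is now a constant, so (13) gives the stated exponential estimate. ∎

**Remark 14.** That strongly coupled agents follow their average vector field is a known principle [15]. Step 2 gives a version that holds for every agent, at a gain determined by the mixing length $\ell$. The load is needed only at the optimum. The inputs satisfy $\|u_i\|\le C\alpha$.

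Compared with [1], we assume strong convexity and a regular initial formation. We do not require $\beta>\alpha N$, and the constraints are approached exponentially rather than in finite time. The constants depend on $\beta$. Uniformity in $N$ therefore concerns problems with bounded individual multipliers, such as those below.

## 5. Application to Random Flocks

A *lattice formation* is indexed by $\mathcal N=\{1,\dots,L\}^m$, where $m\le2$ or $m=n=3$. Grid neighbors start within distance $R-\delta$, and $\|x_i(0)-x_j(0)\|\ge d_0\|i-j\|$ for a fixed $d_0>0$. Examples are chains, patches of square, triangular, and cubic lattices, and their small perturbations.

Every edge of $\mathcal G^+$ can be routed along a grid path of bounded length. Thus $\operatorname{cut}$ and $\operatorname{cut}^+$ are both comparable with the grid cut. The latter is at least $|S|^{1-1/m}$ for $0<|S|\le N/2$ [17]. The volume bound follows from the separation condition. Hence Assumption 6 holds with $\kappa$ independent of $N$.

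**Assumption 15.** The triples $(v_i(0),f_i,\Omega_i)$ are i.i.d., with a law independent of $N$.

1. Assumption 4 holds with deterministic $\sigma$ and $b$. On each bounded set, the gradients have a deterministic Lipschitz constant.
2. The set $\Omega_i$ takes finitely many values $\Omega^k$, each with positive probability. These are polyhedra, possibly $\mathbb R^n$.
3. Let $v^\circ$ minimize $\mathbb E[f_i(v)-f_i(0)]$ over $\bigcap_k\Omega^k$. There is a unit vector $e$, orthogonal to the normal cone of every $\Omega^k$ at $v^\circ$, such that $e^T\nabla f_i(v^\circ)$ has positive variance.

The last condition says that the agents disagree in a direction left free by the constraints. Put
$$\Lambda_N=\begin{cases}N^{1/2},&m=1,\\(\log N)^{3/4},&m=2,\\(\log N)^{1/3},&m=3.\end{cases}$$

**Theorem 16.** *Consider lattice formations under Assumption 15, with $R,\delta,d_0,Q$ fixed. There is $\beta_0$, independent of $N$, such that the following holds for each fixed $\beta\ge\beta_0$.*

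*(a) For every $\eta>0$ there is $C$ such that, for large $N$, the following two statements hold with probability at least $1-\eta$. For all $\alpha\ge C\Lambda_N$, every solution of (2) is successful. No reciprocal control of strength at most $\Lambda_N/C$ is successful.*

*(b) Suppose that $m\le2$ and $\mathcal G=\mathcal G^+$. For every $\chi>1$, with probability tending to one, every solution of (2) is successful for all $\alpha\ge\chi\Gamma$. No reciprocal control of strength below $\Gamma$ is successful. In particular, the least successful gain divided by $\Gamma$ tends to $1$ in probability.*

We begin with an elementary inequality. If $P$ is a grid box with sides at most $k$, then
$$\min\{|S|,|P\setminus S|\}\le k\operatorname{cut}_P(S),\qquad S\subset P.\tag{14}$$
To see this, join each ordered pair in $P$ by the path that corrects its coordinates in order. Each edge carries at most $k|P|/2$ paths, and $2|S||P\setminus S|$ paths cross the cut.

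It follows that, if $g$ sums to zero on each box of a partition with sides at most $k$, then
$$\|g\|_*\le k\max_i\|g_i\|_\infty.\tag{15}$$
In particular, every field satisfies $\|g\|_*\le2L\max_i\|g_i\|_\infty$.

The next lemma puts estimates of the type in [10–12] into the form that we need.

**Lemma 17.** *Let $X_i$ be bounded i.i.d. real variables. Then $\|X\|_*=O_P(\Lambda_N)$. If their variance is positive and $m\in\{2,3\}$, then $\|X\|_*\ge c\Lambda_N$ with probability tending to one. For $m=2$, this lower bound is witnessed by a set that avoids the boundary of the grid.*

*Proof.* We may assume that $\mathbb EX_i=0$. Write $X(S)=\sum_{i\in S}X_i$.

*Case $m=1$.* The cut norm is at most the largest absolute partial sum of $X_i-\bar X$. Kolmogorov's inequality gives the claim.

*Case $m=2$.* For the upper bound, it suffices to consider $|S|\le N/2$. Each row or column meeting $S$ either contains a cut edge or lies entirely in $S$. By (14), at most $2|S|/L\le2\operatorname{cut}(S)$ are of the second kind. Hence $\operatorname{per}(S)\le C\operatorname{cut}(S)$, and
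$$\|X\|_*\le C\max_S\frac{|X(S)|}{\operatorname{per}(S)}+L|\bar X|.$$
By symmetrization, contraction, and Jensen's inequality, the expectation of the maximum is at most $C\,\mathbb EY_L$. Also $L|\bar X|=O_P(1)$. Lemma 2 gives the upper bound.

For the lower bound, put $L'=\lfloor L^{1/4}\rfloor$ and $k=\lfloor(L-2)/L'\rfloor$. Place an $L'\times L'$ array of adjacent squares of side $k$ in the interior of the grid. By the mean central limit theorem [18], a standardized sum of $k^2$ such variables can be coupled with a standard Gaussian with mean absolute error $O(1/k)$. Do this independently for each square. The expected total error is $O(L'^2/k)=o(1)$.

The perimeter of a union of these squares is $k$ times its perimeter in the array. Lemma 2 and its variance bound therefore give, with probability tending to one, a union $S$ such that
$$|X(S)|\ge c(\log L)^{3/4}\operatorname{per}(S).$$
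Since $|S|\le L\operatorname{per}(S)$, centering changes $|X(S)|/\operatorname{per}(S)$ by $O_P(1)$. Finally, $\operatorname{cut}(S)\le C\operatorname{per}(S)$.

*Case $m=3$.* Repeatedly bisect the sides of the grid. This gives nested partitions into boxes with sides comparable to $k_j=2^{-j}L$. Stop at a level $J$ where $k_J$ is comparable to $\Lambda_N$. Let $X^{(j)}$ be the field of box averages at level $j$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$\max_i|X_i^{(j)}|\le Ck_j^{-3/2}\sqrt{\log N}\qquad\text{for all }j\le J.$$
Apply (15) to $X-X^{(J)}$ and to each difference $X^{(j+1)}-X^{(j)}$. This gives
$$\|X\|_*\le Ck_J+C\sqrt{\log N}\sum_{j<J}k_j^{-1/2}\le C\Lambda_N.$$

Conversely, choose $a>0$ with $\mathbb P(X_i\ge a)>0$. If $c$ is small, a cube of side $k=\lfloor c\Lambda_N\rfloor$ has all its values at least $a$ with probability at least $N^{-1/2}$. The grid contains order $N/\log N$ disjoint cubes of this size, so one has this property with probability tending to one. Its centered sum is at least $(a-|\bar X|)k^3$, and its cut is at most $Ck^2$. ∎

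*Proof of Theorem 16.* We estimate the mixing length and then the load.

*Mixing length.* Let $\varepsilon$ be given by Theorem 10. Partition the grid into boxes with sides between $k$ and $2k$, where $k=\lceil(A\log N)^{1/m}\rceil$. The $h_i$ are uniformly bounded and Lipschitz on the ball of radius $1/\varepsilon$. Apply Hoeffding's inequality to the initial velocities and to the values of $h_i$ on a fixed fine net of this ball. For large $A$, all block averages are within $\varepsilon/2$ of their expectations, with probability tending to one. The global averages then have the same property. By (14), the flock is $(\ell,\varepsilon)$-mixed with
$$\ell\le C(\log N)^{1/m}.\tag{16}$$

*Upper bound for the load.* With probability tending to one, the frequency $\pi_k$ of each $\Omega^k$ is at least half its probability. Put $\bar f=N^{-1}\sum_if_i$. The optimality conditions for $v^*$ and $v^\circ$, together with strong convexity, give
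$$\sigma\|v^*-v^\circ\|\le\|\nabla\bar f(v^\circ)-\mathbb E\nabla f_i(v^\circ)\|=O_P(N^{-1/2}).\tag{17}$$

By Carathéodory's theorem for cones, $-\nabla\bar f(v^*)$ is a nonnegative combination of linearly independent normals of active linear constraints. There are only finitely many possible families of such normals. Thus, when $\|v^*-v^\circ\|\le1$, we can write
$$-\nabla\bar f(v^*)=\sum_k\pi_k\nu_k,$$
where $\nu_k$ is normal to $\Omega^k$ at $v^*$ and $\|\nu_k\|\le\beta_0$ for a deterministic $\beta_0$.

For $\beta\ge\beta_0$, the field defined by $g_i=\nabla f_i(v^*)+\nu_k$ when $\Omega_i=\Omega^k$ is admissible. By (15), (17), and Lemma 17,
$$\Gamma\le\|(\nabla f_i(v^\circ))_i\|_*+CL\|v^*-v^\circ\|+\beta_0\sum_k\|(\mathbf 1_{\{\Omega_i=\Omega^k\}})_i\|_*=O_P(\Lambda_N).$$

*Lower bound for the load.* When $v^*$ is close to $v^\circ$, every linear constraint active at $v^*$ is active at $v^\circ$. Every admissible field then satisfies
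$$e^Tg_i=e^T\nabla f_i(v^*).$$
Put $X_i=e^T\nabla f_i(v^\circ)$. For $m\ge2$, (15) and (17) give
$$\|(e^Tg_i-X_i)_i\|_*=O_P(1),\tag{18}$$
uniformly over admissible $g$. Since $\|(e^Tg_i)_i\|_*\le\sqrt n\,\|g\|_*$, Lemma 17 gives $\Gamma\ge c\Lambda_N$ with probability tending to one.

For $m=1$, let $\Delta(v)$ be the sum of $e^T\nabla f_i(v)$ over the first $\lfloor N/2\rfloor$ agents minus the sum over the last $\lfloor N/2\rfloor$. Both sets have bounded cuts, so $\Gamma\ge c|\Delta(v^*)|$. For each fixed $v$ we have $\mathbb E\Delta(v)=0$. Hoeffding's inequality on a net of mesh $1/N$ gives
$$\sup_{\|v-v^\circ\|\le N^{-1/3}}|\Delta(v)-\Delta(v^\circ)|=O_P(N^{1/6}\log N).$$
By (17) and the central limit theorem, $\Delta(v^*)/\sqrt N$ converges in law to a nondegenerate Gaussian.

*Conclusion of the proof.* In each dimension, both $\Gamma/\Lambda_N$ and $\Lambda_N/\Gamma$ are bounded in probability. Part (a) follows from (16), Theorem 10, and $\Gamma^+\ge\Gamma/\kappa$.

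If $m\le2$, then $(\ell+Q)/\Gamma\to0$ in probability. Hence $\alpha\ge\chi\Gamma$ implies (5), with $\sqrt\chi$ in place of $\chi$, with probability tending to one. If $\mathcal G=\mathcal G^+$, then $\Gamma^+=\Gamma$, and Theorem 10(a) excludes every strength below $\Gamma$ and every gain below $\Gamma-Q$. This proves (b). ∎

The lower bound above concerns flocks that keep their formation. For a tight triangular formation, it already follows from link maintenance and a safety distance.

**Corollary 18.** *In Theorem 16, let $n=m=2$ and let the initial positions form a rhombic patch of the triangular lattice of spacing $d\le R-\delta$. Fix a safety distance $r_0$ with $R/\sqrt2<r_0\le d-\delta$. Then part (a) remains true if success is replaced by these weaker requirements: all velocities converge to $v^*$, lattice neighbors stay within distance $R$, and all distances stay at least $r_0$.*

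*Proof.* A successful trajectory meets these requirements, so only the lower bound needs proof.

Call a pair at distance at most $R$ a link. Since $R^2<2r_0^2$, every agent sees every link between two other agents at an acute angle. Thus links with four distinct ends cannot meet. Also, each lattice triangle stays acute and contains no further agent. By continuity, the six triangles at an interior agent continue to surround it. A new link from that agent would have to end in one of these triangles or meet its opposite side. Both are impossible, so interior agents interact only with their lattice neighbors.

For a control of strength $\lambda$, the averaging argument of Theorem 10(a) now gives an admissible $g$ with
$$\Big\|\sum_{i\in S}g_i\Big\|_\infty\le\lambda\operatorname{cut}(S)$$
for every set $S$ of interior agents. By the last statement of Lemma 17 and (18), this forces $\lambda\ge c(\log N)^{3/4}$ with probability tending to one. ∎

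## 6. Conclusion

For regular formations with strongly convex costs, algorithm (2) avoids collisions, stays connected, and reaches the constrained optimum once its gain exceeds fixed multiples of $\Gamma+Q$ and of the mixing length. For the random lattice flocks of Section 5, the least gain that keeps the formation has order $N^{1/2}$, $(\log N)^{3/4}$, or $(\log N)^{1/3}$, according to the dimension. For chains and sheets with $\mathcal G=\mathcal G^+$, this local rule is asymptotically as economical as any centrally planned reciprocal control.

The results are asymptotic, and the constants have not been optimized. In dimension three, the mixing length used here and the load have the same order, and we determine the threshold only up to a constant factor.
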